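# A Short Proof of Likelihood Equivalence in Weighted Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a weighted stochastic block model, the outcome of a pair of agents depends on their latent types. The main result of Xu and Zhou (2025) is that the marginal likelihood and its mean-field approximation behave as if these types were observed, so that their maximizers are asymptotically normal. This paper gives a short proof. A pigeonhole argument shows that a labeling with $s$ errors mispredicts at least a constant multiple of $sn$ pairs, whatever parameters are fitted to it. One expectation of a square-root likelihood ratio then disposes of all wrong labelings together. The printed result needs three corrections, concerning its normalization, the constant in the logarithmic degree, and label-symmetric parameters. I prove the corrected result and give a counterexample for each correction.

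**Keywords:** Weighted stochastic block model, variational approximation, Hellinger affinity, asymptotic normality.

## 1 Introduction

A manager who pairs workers sees what each team produces, but not the traits responsible for it. Xu and Zhou (2025), hereafter XZ, describe this situation by a *weighted stochastic block model* with $n$ agents and $m$ tasks per batch. Their pairing algorithm treats the estimate from each batch as a Gaussian signal. The justification is their Theorem 1, on the marginal likelihood, together with its variational counterpart, Theorem 2. All numbering refers to their February 2025 draft.

The difficulty is that the marginal likelihood sums over exponentially many labelings of the agents, and the wrong labelings must be negligible *uniformly in the parameter*. The established method maximizes out the parameter and studies the resulting nonlinear *likelihood modularity* as a function of a confusion matrix. Distant labelings are handled by a concentration inequality and the uniqueness of a population maximum. Nearby labelings need a second concentration inequality and a bound on directional derivatives. XZ assume these ingredients in their Assumptions 4 and 5.

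The proof below keeps the parameter fixed. If two groups of different types share a label, no parameter can predict correctly how both perform with a third group that tells them apart. A labeling with $s$ errors therefore has Hellinger affinity at most $\exp(-csm/n)$ with the truth, at *every* parameter value. At logarithmic degree, this bound pays for both the number of labelings and a polynomial grid of parameters.

The argument consists of Lemmas 1 and 2 in Appendix A.2. It needs no modularity function, no division into near and distant labelings, and no concentration inequality for the outcomes. Its two conditions, on the pairing and on the grid, take a few lines to check in the standard models. They also follow from XZ's hypotheses, as XZ's proof uses them, without their Assumptions 5(a) and 5(c).

This paper builds on a large literature. The modularity method comes from Bickel and Chen (2009) and Bickel et al. (2013); see also van der Pas and van der Vaart (2018). The closest theorems for weighted edges are those of Brault et al. (2020) and Mariadassou and Tabouy (2020), who treat exponential families with compact parameter sets and point out the role of label symmetries. The latter assume uniformly sampled pairs and $m\gg n\log n$. Xu and Zhou (2026) mention a companion paper on variational estimation, which I have not seen.

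The individual tools are known. Affinity bounds are summed over labelings, with known edge distributions, by Jog and Loh (2015) and Kleijn and van Waaij (2021). Combining such bounds with a grid is classical (Wong and Shen (1995)), and Jiang and Tokdar (2021) apply Hellinger methods to diagonally dominant block models with unknown parameters. The dichotomy in Lemma 1 appears in Longepierre and Matias (2019), and Avrachenkov et al. (2020) compare errors on pairs with errors on nodes. My contribution is the observation that one count, valid at all parameter values, lets these tools replace the entire modularity analysis.

Section 2 describes the model, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. Appendix A contains the proofs. Appendix B, which they do not use, compares the hypotheses with those of XZ.

## 2 The Network Production Model

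### 2.1 Setup

Fix one batch and $K\ge2$. The types $Z_1,\dots,Z_n\in[K]$ are i.i.d. with probabilities $\pi^0(a)>0$. Task $j\le m$ is assigned to an ordered pair $(i_1(j),i_2(j))$ of distinct agents. For a *labeling* $e\in[K]^n$, write $e(j)=(e_{i_1(j)},e_{i_2(j)})$.

Let $\{p_t:t\in\Theta\}$ be densities indexed by an interval $\Theta$, which may be unbounded. Let $\mathcal F$ be generated by the types, the pairing and the earlier batches. Given $\mathcal F$, the outcomes $Y_j$ are independent with densities $p_{\theta^0_{Z(j)}}$. The entries of the $K\times K$ matrix $\theta^0$ are interior to $\Theta$, and different values among them give different distributions.

For $\eta=(\pi,\theta)$, the complete and marginal likelihoods are
$$
f_\eta(e)=\prod_{i=1}^n\pi(e_i)\prod_{j=1}^m p_{\theta_{e(j)}}(Y_j),
\qquad
g_\eta=\sum_{e\in[K]^n}f_\eta(e).
$$
Let $\mathcal S(Z)$ and $\mathcal S(\eta)$ be the orbits of $Z$ and $\eta$ under permutations of the $K$ labels, and put
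$$
M_\eta=\max_{e\in\mathcal S(Z)}f_\eta(e)=\max_{\eta'\in\mathcal S(\eta)}f_{\eta'}(Z),
\qquad
f^*=\sup_\eta f_\eta(Z)=\sup_\eta M_\eta .
$$
Call $\eta^0=(\pi^0,\theta^0)$ *label-symmetric* if a permutation other than the identity fixes it. This is different from $\theta^0$ being a symmetric matrix.

Write $|e-Z|$ for Hamming distance and $d(e)=\min_{z\in\mathcal S(Z)}|e-z|$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.2 The Mean-field Approximation

The variational criterion is
$$
\tilde J_\eta=\max_q J_\eta(q),
\qquad
J_\eta(q)=\sum_e q(e)\log\frac{f_\eta(e)}{q(e)},
$$
where $q(e)=\prod_iq_i(e_i)$ ranges over product distributions. A maximum likelihood estimate is a global maximizer of $g_\eta$, and a variational estimate is a global maximizer of $\exp\tilde J_\eta$. Maximizers up to a factor $1+o_P(1)$ are allowed.

## 3 Asymptotic Results

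The first assumption concerns the pairing. Let $\mu$ range over the finitely many $K\times K$ matrices whose entries are taken from those of $\theta^0$. The pairs *mispredicted* by $(e,\mu)$ form the set
$$
H=H(e,\mu)=\{(i,k): i\ne k,\ \mu_{e_ie_k}\ne\theta^0_{Z_iZ_k}\}.
$$
Let $m(H)$ count the tasks assigned to pairs in $H$, and let $\rho_n=\sqrt{(m/n)\log n}$.

**Assumption 1 (Pairing).**

*(a) The fraction of tasks with $Z(j)=(a,b)$ converges in probability to a constant $\psi(a,b)>0$.*

*(b) There are $\kappa,C>0$ such that w.h.p., for all $e\ne Z$ and all $\mu$,*
$$
m(H)\ \ge\ \kappa\,\frac{m}{n^2}\,|H|-C\,|e-Z|\,\rho_n. \tag{3.1}
$$

**Assumption 2 (Production Model).**

*(a) (Unimodality.) For every sample, the upper level sets of $t\mapsto\prod_jp_t(y_j)$ are intervals.*

*(b) (LAN.) For each entry $t$ of $\theta^0$, there is a score $\dot\ell_t$ with mean zero and variance $\mathcal I_t\in(0,\infty)$ such that, for i.i.d. draws from $p_t$ and each fixed $u$,*
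$$
\sum_{j=1}^N\log\frac{p_{t+u/\sqrt N}(Y_j)}{p_t(Y_j)}
=\frac{u}{\sqrt N}\sum_{j=1}^N\dot\ell_t(Y_j)-\frac{u^2}{2}\mathcal I_t+o_P(1).
$$

*(c) (Polynomial grid.) There are a constant $D$ and nonrandom sets $\Theta_n\subset\Theta$ with $|\Theta_n|\le m^D$ such that w.h.p., for every set $B$ of tasks,*
$$
\sup_{t\in\Theta}\prod_{j\in B}p_t(Y_j)\le m^D\max_{t\in\Theta_n}\prod_{j\in B}p_t(Y_j).
$$

Assumptions 1(a), 2(a) and 2(b) are XZ's clipped policy, unimodality and local asymptotic normality (LAN) conditions. Assumptions 1(b) and 2(c) replace their Assumptions 4 and 5, from which Appendix B derives them. They can also be checked directly.

**Remark 1 (Random pairing).** Suppose $m\ge n\log n$. Given the types and the past, let the pairs be drawn independently, and let each ordered pair receive at least $2\kappa m/n^2$ tasks in expectation. This covers a clipped policy that selects agents uniformly within their true or estimated types.

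Then $m(H)$ is a sum of independent indicators, so the conditional mean of $\exp(-m(H))$ is at most $\exp(-\kappa m|H|/n^2)$. Since $\rho_n\ge\log n$, Markov's inequality shows that (3.1) with $C=2$ fails with probability at most $n^{-2s}$ when $|e-Z|=s$. There are at most $(Kn)^s$ such labelings, so a union bound gives Assumption 1(b).

**Remark 2 (Grids).** Assumption 2(c) holds in each of the following cases.

- For Bernoulli outcomes with $\Theta=[0,1]$, take the fractions with denominator at most $m$. They include every subsample mean.
- For normal outcomes with unknown mean in $\mathbb R$, take mesh $1/m$ on $[-m,m]$. This interval contains every subsample mean w.h.p.
- Suppose $\Theta$ is bounded and $|\log p_t(y)-\log p_u(y)|\le G(y)|t-u|$, with $G$ integrable under the true distributions. Take mesh $m^{-2}$, since $\sum_jG(Y_j)\le m^2$ w.h.p.

### 3.1 Result When the Types are Observed

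Let $\omega(a)=\log(\pi(a)/\pi(K))$ for $a<K$, and define
$$
\mathcal Q_\omega=\big(\pi^0(a)\mathbb 1\{a=b\}-\pi^0(a)\pi^0(b)\big)_{a,b<K},
\qquad
\mathcal Q_\theta=\operatorname{diag}\big(\psi(a,b)\,\mathcal I_{\theta^0_{ab}}\big).
$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $m\to\infty$.*

*(i) For each $\epsilon\in(0,1)$, $\sup\{|\eta-\eta^0|:f_\eta(Z)\ge\epsilon f^*\}=o_P(1)$.*

*(ii) If $f_{\hat\eta}(Z)/f^*\to1$ in probability, then*
$$
\big(\sqrt n(\hat\omega-\omega^0),\ \sqrt m(\hat\theta-\theta^0)\big)
\Rightarrow
\mathcal N\big(0,\operatorname{diag}(\mathcal Q_\omega^{-1},\mathcal Q_\theta^{-1})\big). \tag{3.2}
$$

### 3.2 Results When the Types are Unobserved

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the columns of $\theta^0$ be distinct. There is a constant $\lambda_0$, given in (A.2), such that the following holds whenever $m\ge\lambda_0\,n\log n$ for all large $n$.*

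*(i) Over the whole parameter space,*
$$
\sup_\eta\Big|g_\eta-\sum_{e\in\mathcal S(Z)}f_\eta(e)\Big|=o_P(f^*). \tag{3.3}
$$
*If $\eta^0$ is not label-symmetric, then also $\sup_\eta|g_\eta-M_\eta|=o_P(f^*)$.*

*(ii) If $\eta^0$ is not label-symmetric, every maximum likelihood estimate has a relabeling that satisfies (3.2).*

**Theorem 2.** *Under the conditions of Theorem 1, whether or not $\eta^0$ is label-symmetric:*

*(i) $\sup_\eta|\exp\tilde J_\eta-M_\eta|=o_P(f^*)$.*

*(ii) Every variational estimate has a relabeling that satisfies (3.2).*

In particular, $\tilde J_\eta=\log M_\eta+o_P(1)$ uniformly on $\{M_\eta\ge\epsilon f^*\}$ for each $\epsilon>0$. Without label symmetry, the same holds for $\log g_\eta$.

These statements differ from the printed ones in three ways.

1. The error is measured relative to $f^*$. This is the scale used in XZ's own display (A.10).
2. XZ assume $m/(n\log n)\to\lambda$ for an arbitrary $\lambda\in(0,\infty)$, but their proof invokes $m\gg n\log n$. The theorems above cover that regime and every finite $\lambda>\lambda_0$.
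3. Theorem 1, apart from (3.3), excludes label symmetry.

## 4 Counterexamples

None of the three corrections can be dropped. Unless stated otherwise, the pairs below are drawn independently and uniformly.

**Example 1 (Normalization).** Let $\pi$ be uniform and let every entry of $\theta$ equal $t$. Then
$$
g_\eta=\exp\tilde J_\eta=\prod_jp_t(Y_j)=K^nM_\eta .
$$
Hence $\tilde J_\eta-\log M_\eta=n\log K$, contrary to the uniform claim in XZ's Theorem 2(i). For normal outcomes, choose units in which $\mathbb E\log p_t(Y_j)>0$ for every type pair. Then $g_\eta-M_\eta\to\infty$, contrary to their Theorem 1(i).

**Example 2 (The degree constant).** Take Bernoulli outcomes, $K=2$, no label symmetry, and $m\sim\lambda n\log n$. If $\lambda<1/2$, some agent $i$ has no task w.h.p. (Erdős and Rényi (1960)). At the complete-data maximizer $\hat\eta$, take $q_i=\hat\pi$ and point masses at the true types elsewhere. This gives
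$$
g_{\hat\eta}\ge\exp\tilde J_{\hat\eta}\ge f^*/\hat\pi(Z_i),
$$
whereas $M_{\hat\eta}=f^*$. Part (i) of both theorems fails.

Part (ii) can fail too. Leave $\lfloor n^{3/4}\rfloor$ agents of type 1 idle and pair the others uniformly, with $\lambda$ above the threshold for the active agents. Idle agents affect neither $g$ nor $\tilde J$. Apart from the final central limit theorem, Appendix A uses the distribution of $Z$ only through convergence of the type frequencies. It therefore places both estimates of $\pi$ within $o_P(n^{-1/2})$ of the frequencies among active agents. These are biased by order $n^{-1/4}$, so (3.2) fails.

This design still satisfies XZ's inequalities (A.4) and (A.5), the latter in the range $\epsilon=O(s/n)$ where they use it. For uniform pairing, both follow from Bernstein's inequality. Idling shifts the two relevant means by $O(n^{-1/4})$ and $O(\min(s,n^{3/4})/n)$. Once their constants $C_1,C_2$ are small enough, their bounds exceed one unless $\epsilon$ is at least twice the shift, so both remain valid. Thus $\lambda$ must be large relative to the constants of the design.

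**Example 3 (Label symmetry).** Take Bernoulli outcomes, $m\gg n\log n$, $\pi^0=(1/2,1/2)$, and $\theta^0_{11}=\theta^0_{22}\ne\theta^0_{12}=\theta^0_{21}$. At the truth, $g\ge2M$.

Use the standardized coordinates
$$
u=\big(\sqrt n\,\mathcal Q_\omega^{1/2}(\omega-\omega^0),\ \sqrt m\,\mathcal Q_\theta^{1/2}(\theta-\theta^0)\big).
$$
Exchanging the labels is an orthogonal reflection $(u_+,u_-)\mapsto(u_+,-u_-)$. Taylor expansion and concavity give $f_\eta(Z)/f^*=\exp(-|u-\xi|^2/2)+o_P(1)$ uniformly, where $\xi\Rightarrow\mathcal N(0,I)$. By (3.3),
$$
\frac{g_\eta}{f^*}=2\exp\Big(-\frac{|u_+-\xi_+|^2+|u_-|^2+|\xi_-|^2}{2}\Big)\cosh(u_-\cdot\xi_-)+o_P(1).
$$
The event $|\xi_-|\le1/2$ has positive limiting probability. On it, $\cosh x\le\exp(x^2/2)$ forces $u_-=o_P(1)$ at any maximizer. No relabeling of the maximum likelihood estimate can then satisfy (3.2).

## 5 Conclusion

The equivalence of the marginal, variational and complete likelihoods follows from a count of mispredicted pairs that is valid at every parameter value. The argument covers general outcome families and type-dependent pairing at logarithmic degree. I have not optimized $\lambda_0$, and I do not determine whether asymptotic normality persists below it in the special case of uniform pairing.

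## A Proofs

By Assumption 2(c), $0<f^*<\infty$ w.h.p.

### A.1 Proof of Proposition 1

The deficit $\log f^*-\log f_\eta(Z)$ is a sum of nonnegative deficits, one for $\pi$ and one for each $\theta_{ab}$. Let $\bar\pi$ be the empirical type frequencies. By Pinsker's inequality, the deficit of $\pi$ is $n\,\mathrm{KL}(\bar\pi\|\pi)\ge\frac n2\|\pi-\bar\pi\|_1^2$.

Condition on $\mathcal F$, and consider a type pair with true value $t$ and $N$ tasks. Let $\ell(u)$ be its log-likelihood ratio at $t+u/\sqrt N$, and put $\xi=\sum_j\dot\ell_t(Y_j)/(\mathcal I_t\sqrt N)$. For fixed $u$,
$$
\ell(u)=\tfrac12\mathcal I_t\big(\xi^2-(u-\xi)^2\big)+o_P(1).
$$
Fix $\beta>0$, and let $v$ be the multiple of $\beta$ nearest to $\xi$. Since $\xi$ is tight, the expansion holds at $v$ and $v\pm2\beta$. Hence $\ell(v)-\ell(v\pm2\beta)\ge\mathcal I_t\beta^2-o_P(1)$, and unimodality gives
$$
\sup_u\ell(u)-\sup_{|u-\xi|>3\beta}\ell(u)\ \ge\ \mathcal I_t\beta^2-o_P(1). \tag{A.1}
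$$

*Proof of Part (i).* Each deficit is at most $\log(1/\epsilon)$. Pinsker's bound and (A.1) with large $\beta$ give $\pi-\bar\pi=O(n^{-1/2})$ and $\theta-\theta^0=O_P(m^{-1/2})$, uniformly on the stated set. □

*Proof of Part (ii).* Each deficit is $o_P(1)$, so $\hat\pi-\bar\pi=o_P(n^{-1/2})$. Since $\beta$ is arbitrary, $\sqrt N(\hat\theta_{ab}-t)=\xi+o_P(1)$ for each type pair.

Given $\mathcal F$, the $K^2$ variables $\xi$ are independent normalized i.i.d. sums, with limits $\mathcal N(0,\mathcal I_t^{-1})$. They are therefore asymptotically independent of the $\mathcal F$-measurable $\bar\pi$. Now (3.2) follows from $N/m\to\psi(a,b)$, the multinomial central limit theorem and the delta method. □

### A.2 Proof of Theorem 1

Define the Hellinger distance by $h^2(t,u)=1-\int\sqrt{p_tp_u}$, and let $\delta>0$ be the least distance between two different entries of $\theta^0$. Set
$$
\gamma=\frac{\min_a\pi^0(a)}{2K^2},\qquad
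c=\frac{\kappa\gamma^2\delta^2}{8},\qquad
\lambda_0=1+\Big(\frac{2C}{\kappa\gamma^2}\Big)^2+\frac{2DK^2+2}{c}. \tag{A.2}
$$
By the law of large numbers, w.h.p.
$$
\text{every type has at least }K(\gamma n+1)\text{ agents}. \tag{A.3}
$$

**Lemma 1.** *Under (A.3), $|H(e,\mu)|\ge\gamma^2n\,d(e)$ for all $e$ and $\mu$.*

*Proof.* Let $\tau(a)$ be a most frequent label of $e$ among agents of type $a$. Then $B_a=\{i:Z_i=a,\ e_i=\tau(a)\}$ has at least $\gamma n+1$ elements.

There are sets $A,A'$, each of size at least $\gamma d(e)$, that carry one common label but have different types $a\ne a'$:

- If $\tau(a)=\tau(a')$ for some $a\ne a'$, take $B_a$ and $B_{a'}$.
- Otherwise $\tau$ is a permutation, so at least $d(e)$ agents have $e_i\ne\tau(Z_i)$. Some set $A=\{i:Z_i=a,\ e_i=\tau(a')\}$ with $a\ne a'$ then has at least $d(e)/K^2$ elements. Take $A'=B_{a'}$.

Choose $b$ with $\theta^0_{ba}\ne\theta^0_{ba'}$. The prediction $\mu_{e_ie_k}$ is constant on $B_b\times(A\cup A')$, so it is wrong throughout $B_b\times A$ or throughout $B_b\times A'$. Each of these sets contains at least $\gamma n\cdot\gamma d(e)$ pairs of distinct agents. □

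**Lemma 2.** *$R:=\sum_{e\notin\mathcal S(Z)}\sup_\eta f_\eta(e)=o_P(f^*)$.*

*Proof.* Relabeling $e$ does not change $\sup_\eta f_\eta(e)$. At the cost of a factor $K!$, it suffices to sum over the sets
$$
E_s=\{e:|e-Z|=d(e)=s\},\qquad s\ge1,\qquad |E_s|\le(Kn)^s.
$$
Work on the $\mathcal F$-measurable event where (3.1) and (A.3) hold. Since $\rho_n\le m/(n\sqrt{\lambda_0})$, Lemma 1 gives $m(H(e,\mu))\ge\kappa\gamma^2sm/(2n)$ for all $e\in E_s$ and all $\mu$.

Fix any $\theta$, and obtain $\mu$ by rounding each entry of $\theta$ to an $h$-nearest entry of $\theta^0$. By the triangle inequality, $h(\theta_{e(j)},\theta^0_{Z(j)})\ge\delta/2$ for every task in $H(e,\mu)$. Thus the likelihood ratio $L(e,\theta)=\prod_jp_{\theta_{e(j)}}(Y_j)/p_{\theta^0_{Z(j)}}(Y_j)$ satisfies
$$
\mathbb E\big[\sqrt{L(e,\theta)}\mid\mathcal F\big]
=\prod_j\big(1-h^2(\theta_{e(j)},\theta^0_{Z(j)})\big)
\le\exp(-csm/n). \tag{A.4}
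$$

If $e$ has label counts $n_a$, then $\sup_\pi\prod_i\pi(e_i)=n^{-n}\prod_an_a^{n_a}$. Moving one agent into a class of size $k$ multiplies this by at most $(k+1)^{k+1}/k^k\le3n$. Applying Assumption 2(c) to the $K^2$ blocks of each labeling now gives, w.h.p.,
$$
\sqrt{\frac{R}{K!\,f^*}}\ \le\ W:=m^{DK^2/2}\sum_{s\ge1}(3n)^{s/2}\sum_{e\in E_s}\ \sum_{\theta\in\Theta_n^{K\times K}}\sqrt{L(e,\theta)} .
$$
By (A.4) and $n\le m$,
$$
\mathbb E[W\mid\mathcal F]\le m^{2DK^2}\sum_{s\ge1}\big(2Km^2\exp(-cm/n)\big)^s .
$$
With $x=m/n$, we have $\log m\le x/\lambda_0+\log x$. The right side therefore tends to zero, because $c>(2DK^2+2)/\lambda_0$. Markov's inequality gives $W=o_P(1)$. □

*Proof of Part (i).* The difference in (3.3) is at most $R$.

If $\eta^0$ is not label-symmetric, it has a neighborhood whose $K!$ relabelings are disjoint. Fix $\epsilon\in(0,1)$. By Proposition 1(i), w.h.p. no $\eta$ has two labelings $e\in\mathcal S(Z)$ with $f_\eta(e)\ge\epsilon f^*$. Hence $0\le g_\eta-M_\eta\le K!\,\epsilon f^*+R$ for all $\eta$, and $\epsilon$ is arbitrary. □

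*Proof of Part (ii).* Since $\sup_\eta M_\eta=f^*$, Part (i) gives $M_{\hat\eta}/f^*\to1$ in probability at any maximum likelihood estimate $\hat\eta$. Apply Proposition 1(ii) to the relabeling that attains $M_{\hat\eta}$. □

### A.3 Proof of Theorem 2

*Proof of Part (i).* Point masses and Jensen's inequality give $M_\eta\le\exp\tilde J_\eta\le g_\eta$, as in Bickel et al. (2013). Without label symmetry, Theorem 1(i) finishes the proof.

In general, fix a product distribution $q$, and let $z$ be its most probable element of $\mathcal S(Z)$. By (A.3), any other $e\in\mathcal S(Z)$ differs from $z$ in at least $\gamma n$ places. At each of them $q_i(e_i)q_i(z_i)\le1/4$, so $q(e)^2\le q(e)q(z)\le4^{-\gamma n}$.

Put $w(e)=1/n$ on $\mathcal S(Z)\setminus\{z\}$ and $w(e)=1$ elsewhere. Jensen's inequality gives
$$
\begin{aligned}
J_\eta(q)&\le\log\sum_ew(e)f_\eta(e)-\sum_eq(e)\log w(e)\\
&\le\log\big(M_\eta+K!\,f^*/n+R\big)+K!\,2^{-\gamma n}\log n .
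\end{aligned}
$$
Maximize over $q$, exponentiate, and use $M_\eta\le f^*$ and Lemma 2. □

*Proof of Part (ii).* Repeat the proof of Theorem 1(ii) with $\exp\tilde J$ in place of $g$. □

## B Comparison with the Hypotheses of Xu and Zhou

This appendix shows that Assumptions 1(b) and 2(c) lose no generality. Let $T(y)=(y,\dots,y^r)$, and let $S_t$ be its mean under a true density $p_t$. Only two consequences of XZ's hypotheses are needed.

**(X1)** There is a Lipschitz function $\varphi$ such that, for every sample,
$$
\sup_t\sum_{j=1}^N\log p_t(y_j)=N\varphi\Big(\frac1N\sum_{j=1}^NT(y_j)\Big).
$$
This is the one-block case of their modularity formula, with the Lipschitz clause of their Assumption 5(b).

**(X2)** For weights $w_{ab}$ bounded away from zero, put
$$
X_{ab}(e)=\frac1m\sum_{j:\,e(j)=(a,b)}\big(1,T(Y_j)\big)-\frac1{n^2}\sum_{i,k:\,(e_i,e_k)=(a,b)}w_{Z_iZ_k}\big(1,S_{\theta^0_{Z_iZ_k}}\big).
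$$
For some $C_0$, w.h.p. $\|X(Z)\|\le C_0\sqrt{n/m}$ and $m\|X(e)-X(Z)\|\le C_0|e-Z|\rho_n$ for all $e$.

This follows from their Assumption 4. Take $\epsilon=C_0\sqrt{n/m}$ in their (A.4), take $\epsilon=C_0s\rho_n/m$ in their (A.5), and sum over $s$.

I read that assumption as their proof requires, in two respects. First, it applies to counts as well as moments, and both centerings carry the same sampling weights; the draft displays weights only for the counts. Second, their (A.5) applies to small $\epsilon$; it is printed for $\epsilon\ge c_2s/n$ but used for $\epsilon=o(s/n)$.

The requirement in Section 2.1 that different true values give different distributions follows from the consistency in their Assumption 3(b).

**Proposition 2.** *Suppose $m\ge n\log n$ and Assumptions 2(a) and 2(b) hold.*

*(i) (X1) implies Assumption 2(c).*

*(ii) (X1) and (X2) imply Assumption 1(b).*

For a sample $y$, let $\Delta_y(t)\ge0$ be its maximal log-likelihood minus its log-likelihood at $t$. Apply (X1) to two samples of equal length and to their concatenation. With $L_\varphi$ the Lipschitz constant, this gives
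$$
\inf_t\{\Delta_y(t)+\Delta_{y'}(t)\}\le L_\varphi\Big|\sum_jT(y_j)-\sum_jT(y'_j)\Big|. \tag{B.1}
$$

*Proof of Part (i).* W.h.p. $\sum_j|T(Y_j)|\le m^2$. Group all samples of length at most $m$ with $|\sum_jT(y_j)|\le m^2$ by their length and the integer parts of $\sum_jT(y_j)$. There are polynomially many groups. Within a group, the intervals $\{\Delta_y\le L_\varphi\sqrt r+1\}$ intersect pairwise by (B.1).

Pairwise intersecting intervals admit a sequence $t_k$ that eventually lies in each of them. Indeed, let $x$ be the supremum of their left endpoints. If $x$ lies in all of them, take $t_k=x$. Otherwise one interval lies strictly to one side of $x$. Every interval meets it, so a sequence approaching $x$ from that side works.

Let $\Theta_n$ contain the $k$-th point of each group's sequence. There are finitely many subsamples of the outcomes. For $k=k(n)$ large enough, w.h.p. each has deficit at most $L_\varphi\sqrt r+1$ at its group's point. □

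*Proof of Part (ii).* First, $S_t\ne S_{t'}$ for entries $t<t'$ of $\theta^0$. To see this, choose $t<u<u'<t'$ with $p_u\ne p_t$ and $p_{u'}\ne p_{t'}$, as positive information permits. Draw samples $y,y'$ of size $N$ from $p_t,p_{t'}$. By the law of large numbers and unimodality, there is $c_0>0$ such that w.h.p. $\Delta_y\ge c_0N$ to the right of $u$ and $\Delta_{y'}\ge c_0N$ to the left of $u'$. If $S_t=S_{t'}$, the right side of (B.1) would be $o_P(N)$, a contradiction.

Now let $s=|e-Z|\ge1$, and consider
$$
U=\sum_j\Big(|T(Y_j)-S_{\mu_{e(j)}}|^2-|T(Y_j)-S_{\theta^0_{Z(j)}}|^2\Big).
$$
This is linear in the block sums of $(1,T)$ under $e$ and $Z$. Replacing those sums by their centerings in (X2) gives
$$
\frac m{n^2}\sum_{i,k}w_{Z_iZ_k}\big|S_{\mu_{e_ie_k}}-S_{\theta^0_{Z_iZ_k}}\big|^2\ \ge\ 2c_1\frac m{n^2}|H|
$$
for some $c_1>0$. The replacement error is $O(s\rho_n)$, plus $O(\sqrt{mn})$ if $\mu\ne\theta^0$.

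If $s\ge\gamma n$, the extra term is also $O(s\rho_n)$. If $s<\gamma n$ and $\mu\ne\theta^0$, then by (A.3) the correctly labeled agents alone give $|H|\ge\gamma^2n^2$, so the extra term is $o(m|H|/n^2)$. Hence w.h.p., for all $(e,\mu)$,
$$
U\ge c_1m|H|/n^2-C's\rho_n. \tag{B.2}
$$

Only tasks in $H$ contribute to $U$, so $\mathbb E[\,|U|\mid\mathcal F]\le C''m(H)$. Consider the $\mathcal F$-measurable event that $2C''m(H)$ is smaller than the right side of (B.2) for some $(e,\mu)$. On this event, choose the first such pair. By Markov's inequality, (B.2) fails for it with conditional probability at least $1/2$. The event therefore has probability tending to zero, which proves (3.1). □
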